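# On the existence of measurable estimates for infinitely many independent observations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations with values in standard Borel spaces. Write $p_{\theta,\ell}$ for the distribution of $X_\ell$ and $P_\theta$ for the joint distribution on the product space $\mathcal X$. For a set $S$ of indices put

$$H_S^2(s,t)=\sum_{\ell\in S}h_\ell^2(s,t),\qquad h_\ell^2(s,t)=\tfrac12\int\left(\sqrt{dp_{s,\ell}}-\sqrt{dp_{t,\ell}}\right)^2 .$$

We write $H_n$ when $S=\{1,\dots,n\}$ and $H$ when $S$ contains all the indices.

*It will be assumed throughout that the parameter set $\Theta$ is a compact metric space and that each map $\theta\mapsto p_{\theta,\ell}$ is continuous for the Hellinger distance.* This leaves $H$ free to be unbounded or infinite. The relation $H(s,t)<\infty$ splits $\Theta$ into *classes*, possibly uncountably many.

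Let $D\ge1$. Say that $S$ has *dimension at most $D$* if, for every $d\ge1/125$, each subset of $\Theta$ of $H_S$-diameter at most $2d$ is covered by at most $2^D$ sets of $H_S$-diameter at most $d$. LeCam [1, Proposition 2 and Section 5] showed that for a *finite* set $S$ of dimension at most $D$ there is a measurable function $\hat\theta_S$ of the $X_\ell$, $\ell\in S$, such that

$$E_\theta H_S^2(\hat\theta_S,\theta)\le B(D)\quad\text{for all }\theta. \tag{1}$$

His $B(D)$ is of order $D\log(1+D)$. It is now known that it may be taken proportional to $D$; see Birgé [2].

For infinitely many observations, [1] obtains in general only a transition, that is, a positive linear map which need not come from any function of the observations. To get an ordinary estimate it adds a hypothesis of $\Sigma$-finiteness. We ask whether restrictions on dimension can replace that hypothesis.

By an *estimate* we shall mean a Borel Markov kernel $T$ from $\mathcal X$ to $\Theta$. Its risks are

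$$R_n(T,\theta)=\iint H_n^2(t,\theta)\,T(x,dt)\,P_\theta(dx),\qquad R(T,\theta)=\lim_n R_n(T,\theta).$$

The answer depends on the sets $S$ for which the dimension is restricted.

* If every union of at most $\lfloor8^D\rfloor+1$ finite intervals of indices has dimension at most $D$, there is an estimate with $R(T,\theta)\le B(D)$ for all $\theta$. The minimax theorem then holds for ordinary estimates (Theorem 1 and its Corollary).
* There is a family of coin tossing measures for which every interval, finite or infinite, has dimension at most 4, and yet every estimate has infinite maximum risk. In this family the unions of $q$ intervals have dimension at most $4q$, so that no number of intervals independent of $D$ will do (Theorem 2).

The closest earlier work concerns perfect statistics. Blackwell [3] showed that no Borel function identifies the constant limit of every sequence of zero–one variables which converges in probability to a constant. Mauldin, Preiss and von Weizsäcker [4] studied the corresponding notions of orthogonality for kernels; see also the review [5]. The difference between ordinary tests and LeCam's generalized tests is examined in [6]. These works impose no restriction on dimension, and we know of no earlier result on the present question. The use of Baire category in Section 5 goes back to Blackwell's theorem. The difficulty there is to keep the dimension bounded.

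Standard facts about Borel maps and spaces of compact sets will be used as they are found in [7].

## 2. Averages of estimates.

The following is the familiar Hilbert space form of Mazur's lemma, with attention paid to the dependence on the measure. Spaces of probability measures carry their usual Borel structure.

**Lemma 1.** *Let $\{T_n\}$ be a sequence of estimates. To each probability measure $\mu$ on $\mathcal X$ one can assign an estimate $T_\mu$ and a $\mu$-null Borel set $N_\mu$ so that $(\mu,x)\mapsto T_\mu(x)$ is Borel and*

$$R(T_\mu,\theta)\le\limsup_n R_n(T_n,\theta)\qquad\text{whenever }P_\theta(N_\mu)=0 .$$

**Proof.** Take a sequence $\{f_r\}$ dense in the unit ball of $C(\Theta)$ and put $\|\lambda\|^2=\sum_r2^{-r}(\int f_r\,d\lambda)^2$. This Hilbertian norm induces the weak topology on the compact set of probability measures on $\Theta$. For a kernel $g$ put $\|g\|_\mu^2=\int\|g(x)\|^2\mu(dx)$.

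Let $\mathcal G_n$ be the set of rational convex combinations of $T_n,T_{n+1},\dots$, enumerated in a fixed way. The numbers $c_n=\inf\{\|g\|_\mu^2;\ g\in\mathcal G_n\}$ increase to a limit $c\le1$. Let $m_k$ be the least $m\ge k$ such that $c_m>c-4^{-k}$. Let $g_k$ be the first element of $\mathcal G_{m_k}$ such that $\|g_k\|^2_\mu<c+4^{-k}$. These choices are Borel functions of $\mu$.

The midpoint of $g_k$ and $g_{k+1}$ belongs to $\mathcal G_{m_k}$. The parallelogram identity therefore gives $\|g_k-g_{k+1}\|^2_\mu\le8\cdot4^{-k}$. Thus the set $N_\mu$ where $g_k(x)$ fails to converge is $\mu$-null. Let $T_\mu(x)$ be the limit outside $N_\mu$ and a fixed point mass on $N_\mu$.

Suppose that $P_\theta(N_\mu)=0$. Since $H_m^2(\cdot,\theta)$ is bounded and continuous,

$$R_m(T_\mu,\theta)=\lim_kR_m(g_k,\theta)\le\limsup_nR_m(T_n,\theta)\le\limsup_nR_n(T_n,\theta).$$

Letting $m$ increase gives the result. ∎

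**Corollary.** *If all the sets $\{1,\dots,n\}$ have dimension at most $D$, then for every prior measure $\pi$ there is an estimate such that $R(T,\theta)\le B(D)$ for $\pi$-almost all $\theta$.*

To see this, apply the Lemma to the estimates (1), with $\mu=\int P_\theta\,\pi(d\theta)$.

To reach every $\theta$, we shall extract from the observations a measure $\mu$ which dominates $P_\theta$ and is almost surely constant under $P_\theta$.

## 3. Description of an elimination scheme.

*In this section every finite interval $I$ is assumed to have dimension at most $D$.* For each one we fix an estimate $\hat\theta_I$ satisfying (1).

Let $\{U_a;\ a=1,2,\dots\}$ be a base for the topology of $\Theta$. For a compact set $C\subset\Theta$ write $C^a=C\cap\overline{U}_a$. Call the index $a$ *small* if $C^a$ is nonempty and has finite $H$-diameter. Call the pair $(a,b)$ *separated* if $C^a$ and $C^b$ are nonempty and $H=\infty$ everywhere on $C^a\times C^b$.

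Each $h_\ell$ is at most one. Thus, for a separated pair and any $n$, the continuous functions $H_{(n,N]}$ increase to infinity with $N$ on $C^a\times C^b$. By Dini's theorem they do so uniformly. We can therefore define intervals $I_k=(n_{k-1},n_k]$ by taking $n_0=0$ and letting $n_k$ be the least integer larger than $n_{k-1}$ such that

$$H_{I_k}>2k\quad\text{on }C^a\times C^b\text{ for every separated pair with }a,b\le k. \tag{2}$$

Say that $a$ is *rejected* at the sample point $x$ if $C^a$ is nonempty and

$$\min_{s\in C^a}H_{I_k}(\hat\theta_{I_k}(x),s)>k\quad\text{for infinitely many }k .$$

Finally, put

$$\Gamma(C,x)=C\setminus\bigcup\{U_a;\ a\text{ is small or is rejected at }x\}.$$

The map $\Gamma$ is Borel when the compact subsets of $\Theta$ carry their usual Borel structure. Indeed, countable intersection is a Borel operation on compact sets. Also, $a$ is small when $\sup_N\max_{C^a\times C^a}H_N$ is finite, and $(a,b)$ is separated when $\sup_N\min_{C^a\times C^b}H_N$ is infinite. These are Borel conditions on $C$.

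For compact sets $C'\subset C$ write $C'\prec C$ if the following two conditions hold.

(a) Whenever open sets $U$ and $V$ both meet $C'$, there are $s\in U\cap C$ and $t\in V\cap C$ such that $H(s,t)<\infty$.

(b) Whenever an open set $U$ meets $C'$, the set $U\cap C$ has infinite $H$-diameter.

**Proposition 1.** *Let $C$ be compact and let $\theta\in\Theta$.*

*i) One has $\Gamma(C,x)\prec C$ for every $x$.*

*ii) There is a set $\Gamma_\theta(C)$ such that $\Gamma(C,x)=\Gamma_\theta(C)$ almost surely for $P_\theta$.*

*iii) If $\theta\in C$, then either $\theta\in\Gamma_\theta(C)$ or $\theta\in C^a$ for some small index $a$.*

**Proof.** Let $U$ and $V$ meet $\Gamma(C,x)$. Choose $U_a$ and $U_b$ which also meet $\Gamma(C,x)$, with $\overline U_a\subset U$ and $\overline U_b\subset V$. The index $a$ is not small, which gives (b). Neither index is rejected. Hence for all large $k$ both $C^a$ and $C^b$ have points within $H_{I_k}$-distance $k$ of $\hat\theta_{I_k}(x)$. By (2) the pair $(a,b)$ is not separated, which gives (a).

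For fixed $C$, the rejection of $a$ is a tail event. Statement ii) follows from Kolmogorov's zero–one law.

By (1), the event $H_{I_k}(\hat\theta_{I_k},\theta)>k$ has $P_\theta$-probability at most $B(D)/k^2$. Almost surely it occurs only finitely often, and then no index with $\theta\in C^a$ is rejected. This proves iii). ∎

We are going to iterate $\Gamma$. The tests of each stage will then be selected after the outcome of the preceding stage is known, and applied to the same observations. As pointed out in [1], such freedom ordinarily invalidates the bounds on probabilities of error. Here it does no harm, because by ii) the preceding outcome is not random.

## 4. Termination of the scheme and existence of estimates.

Put $M=\lfloor8^D\rfloor+1$, so that $M\ge9$.

**Assumption A.** *Every union of at most $M$ finite intervals of indices has dimension at most $D$.*

**Proposition 2.** *Let Assumption A hold. If $C_{M^2}\prec\cdots\prec C_1\prec C_0$, then $C_{M^2}$ is empty.*

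**Proof.** Suppose that it is not. We shall produce $M$ points which are nearly equidistant on a union of $M$ intervals.

For $i=0,1,\dots,M$ we construct disjoint finite intervals $S_1,\dots,S_i$, points $c_1,\dots,c_i$, and open sets $V_0,\dots,V_i$ which all meet $C_{M^2-iM}$. They will satisfy, for $1\le b\le i$,

$$\begin{aligned}H_{S_b}(v,c_b)&<2&&\text{if }v\in V_a,\ a\ne b,\\ M<H_{S_b}(v,c_b)&<3M+2&&\text{if }v\in V_b .\end{aligned}\tag{3}$$

Start with $V_0=\Theta$. Suppose that stage $i<M$ has been reached. Put $j=M^2-iM$ and $A=V_0\cap C_{j-M}$. By (b), the set $A$ has infinite $H$-diameter. Adding or removing one observation changes a diameter by at most one. Hence there are consecutive finite intervals $J_1,J_2,\dots$, to the right of all the $S_b$, such that the $H_{J_k}$-diameter of $A$ lies in $[3M,3M+1]$ for every $k$.

We claim the following.

(∗) *There are an integer $r$ with $j-M\le r<j$, and an open set $V\subset V_0$ meeting $C_{r+1}$, such that $V\cap C_r$ has $H_{J_k}$-diameter at most one for infinitely many $k$.*

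Assume the contrary. We construct, for $e=0,\dots,M$, a family of $2^e$ open subsets of $V_0$ which meet $C_{j-e}$, and a union $\Sigma_e$ of $e$ of the $J_k$, such that points of different sets are at $H_{\Sigma_e}$-distance larger than one. For $e=0$ take $V_0$ itself.

Let such a family be given, with $e<M$. Since (∗) fails, for every large $k$ each set of the family contains two points of $C_{j-e-1}$ at $H_{J_k}$-distance larger than one. Take such a $k$, not used before, and replace each set by small neighborhoods of its two points. This gives the next family.

At the end we have $2^M$ points of $A$. Their mutual $H_{\Sigma_M}$-distances are larger than one and at most $\sqrt M(3M+1)\le4M^{3/2}$. By repeated halving, a set of diameter at most $\Delta$, where $\Delta\ge1$, is covered by at most $(2\Delta)^D$ sets of diameter at most one. Since $D<\frac13\log_2M$, this gives

$$M\le D\log_2(8M^{3/2})<\log_2M+\tfrac12(\log_2M)^2 .$$

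That is false for $M\ge9$, and (∗) is proved.

Take $r$ and $V$ as in (∗) and fix a point $c\in V\cap C_r$. For $1\le a\le i$ both $V_a$ and $V$ meet $C_{r+1}$. By (a) there are $v_a\in V_a\cap C_r$ and $w_a\in V\cap C_r$ such that $H(v_a,w_a)<\infty$. Then $H_{J_k}(v_a,w_a)\to0$. Choose $k$ so that these $i$ distances are less than one and so that $V\cap C_r$ has $H_{J_k}$-diameter at most one. With $v_0=c$ we obtain

$$H_{J_k}(v_a,c)<2\qquad\text{for }0\le a\le i .$$

On the other hand $c\in A$, and the diameter of $A$ lies in $[3M,3M+1]$. So there is a $v_{i+1}\in A$ such that

$$M<H_{J_k}(v_{i+1},c)<3M+2 .$$

Put $S_{i+1}=J_k$ and $c_{i+1}=c$. For the new sets $V_a$ take neighborhoods of the $v_a$ on which these strict inequalities persist. Take them inside the old $V_a$ if $a\le i$, and inside the old $V_0$ if $a=i+1$. They all meet $C_{j-M}$, and (3) holds at stage $i+1$.

At stage $M$, pick $v_a\in V_a$ for $1\le a\le M$ and let $S=\bigcup_b S_b$. For $a\ne b$, the inequalities (3) give $H_S(v_a,v_b)>M-2$ and

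$$H_S^2(v_a,v_b)\le2(3M+4)^2+16M\le64(M-2)^2 .$$

By three halvings these $M$ points are covered by at most $8^D$ sets of diameter at most $M-2$. Each such set contains at most one of the points. Since $M>8^D$, this is a contradiction. ∎

**Theorem 1.** *Let Assumption A hold. For every sequence $\{T_n\}$ of estimates there is an estimate $T$ such that*

$$R(T,\theta)\le\limsup_nR_n(T_n,\theta)\qquad\text{for all }\theta\in\Theta .$$

*In particular there is an estimate such that $R(T,\theta)\le B(D)$ for all $\theta$.*

**Proof.** Let $C_0(x)=\Theta$ and $C_{j+1}(x)=\Gamma(C_j(x),x)$. These are Borel maps. By Propositions 1 and 2, the set $C_{M^2}(x)$ is empty for every $x$.

Fix a Borel rule which selects a point from each nonempty compact set, and assigns some fixed point to the empty set. Apply it to the sets $C_j(x)\cap\overline U_a$. This yields countably many Borel maps from $\mathcal X$ to $\Theta$, which we list as $t_1(x),t_2(x),\dots$

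Now fix $\theta$, and define $C_0^\theta=\Theta$ and $C^\theta_{j+1}=\Gamma_\theta(C_j^\theta)$. By induction on $j$, one has $C_j(x)=C_j^\theta$ almost surely for $P_\theta$. Each $t_i(x)$ is therefore almost surely equal to a constant $t_i^\theta$.

There is a last $j$ such that $\theta\in C_j^\theta$. By Proposition 1 iii), the point $\theta$ belongs to a set $C_j^\theta\cap\overline U_a$ of finite $H$-diameter. Hence

$$H(t_i^\theta,\theta)<\infty\quad\text{for some }i. \tag{4}$$

For each $\ell$ the family of the $p_{\theta,\ell}$ is separable, so it is dominated by a probability measure $\nu_\ell$. Put

$$\mu(x)=\sum_{i,n\ge1}2^{-i-n}\ \prod_{\ell\le n}\nu_\ell\times\prod_{\ell>n}p_{t_i(x),\ell}.$$

This is a Borel function of $x$, almost surely equal under $P_\theta$ to a fixed measure $\mu^\theta$.

Take $i$ as in (4). The measures $\prod_{\ell\le n}p_{\theta,\ell}\times\prod_{\ell>n}p_{t^\theta_i,\ell}$ are absolutely continuous with respect to $\mu^\theta$. Their square Hellinger distance to $P_\theta$ is at most $\sum_{\ell>n}h^2_\ell(t_i^\theta,\theta)$, which tends to zero. Thus $P_\theta\ll\mu^\theta$.

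With the notation of Lemma 1, set $T(x)=T_{\mu(x)}(x)$. This is an estimate. Under $P_\theta$ it agrees almost surely with $T_{\mu^\theta}$, and Lemma 1 gives the inequality. For the last assertion, take for $T_n$ the estimates (1) of the sets $\{1,\dots,n\}$. ∎

**Corollary.** *Let Assumption A hold. Then the classes are carried by pairwise disjoint Borel subsets of $\mathcal X$. Furthermore*

$$\min_T\sup_\theta R(T,\theta)=\sup_\pi\inf_T\int R(T,\theta)\,\pi(d\theta),$$

*where $T$ runs over estimates and $\pi$ over the Borel probability measures on $\Theta$.*

**Proof.** Take an estimate $T$ with finite risk. Each class $K$ is $\sigma$-compact. The sets $\{x;\ T(x,K)=1\}$ are Borel and disjoint, and the set attached to $K$ carries every $P_\theta$ with $\theta\in K$.

Let $v$ be the right side of the equality. It is finite and cannot exceed the left side. Fix $n$ and $\varepsilon>0$. As $T$ runs over the estimates depending on finitely many observations, the functions $R_n(T,\cdot)$ form a convex subset of $C(\Theta)$. Suppose that none of them is everywhere less than $v+\varepsilon$. The Hahn–Banach theorem then gives a prior $\pi$ for which they all have integral at least $v+\varepsilon$.

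However, some estimate $T$ has $\int R_n(T,\theta)\,\pi(d\theta)<v+\varepsilon$. Take its conditional expectations given $X_1,\dots,X_N$, for the measure $\int P_\theta\,\pi(d\theta)$. By the martingale theorem they converge weakly to $T$ almost everywhere, and their integrated risks converge to that of $T$. This is a contradiction.

There are therefore estimates such that $\sup_\theta R_n(T_n,\theta)\le v+1/n$. It remains to apply Theorem 1. ∎

## 5. A family of bounded dimension without estimates.

Take two different probability measures $\lambda_1\ll\lambda_0$ on a standard Borel space, such that $\chi=\int(d\lambda_1/d\lambda_0)^2d\lambda_0$ is finite. They may be coins with probabilities $1/4$ and $3/4$, or two normal distributions with unit variance. Let $\kappa$ be their square Hellinger distance.

Call *arc* a pair of integers $(i,n)$ with $1\le i<n$. Order the arcs first by $n$ and then by $i$. Following this order, allot to the arc $(i,n)$ a group of $4^i$ consecutive observations. These observations will be said to have *time* $n$.

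Let $\Theta$ consist of the sets $\theta$ of arcs with the following two properties.

(α) Two different arcs of $\theta$ have no common end, and the intervals they span are disjoint or nested.

(β) Every integer strictly between the ends of an arc of $\theta$ is an end of some arc of $\theta$.

By (α), the second arc in (β) lies inside the first. Hence $\Theta$ is closed, and so compact, in the product topology. Under $P_\theta$, let the observations allotted to arcs of $\theta$ have distribution $\lambda_1$, and all the others distribution $\lambda_0$. The standing assumptions of Section 1 are satisfied.

**Lemma 2.** *Every union $S$ of at most $q$ intervals of indices, finite or not, has dimension at most $4q$.*

**Proof.** Let $A$ have $H_S$-diameter at most $2d$. At most $2q$ groups meet $S$ without being contained in it. Divide $A$ into at most $4^q$ parts according to the presence or absence of the corresponding arcs. The arcs whose groups are contained in $S$ form a set $\mathcal F$, which is a union of at most $q$ intervals of the ordered set of arcs.

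Let $k$ be the largest positive integer such that $\kappa4^k\le4d^2$, or zero if there is none. All the elements of $A$ have the same arcs in $\mathcal F$ with left end larger than $k$.

Suppose that $s$ and $t$ have the same arcs in $\mathcal F$ with left end larger than $i$. We show that one cannot have $(i,n)\in s$ and $(i,n')\in t$, with $n<n'$ and both arcs in the same interval of $\mathcal F$. Otherwise, by (β), $t$ would contain an arc $(j,n)$ with $j>i$ or an arc $(n,j)$ with $j<n'$. In either case this arc lies between $(i,n)$ and $(i,n')$ in our order, and its left end exceeds $i$. It would then belong to $s$, where it shares the end $n$ with $(i,n)$. This contradicts (α).

Thus, once the arcs of $\mathcal F$ with left end larger than $i$ are given, there are at most $q+1$ possibilities for those with left end $i$. Apply this to $i=k$ and to $i=k-1$, ignoring values less than one. It divides $A$ into at most $4^q(q+1)^2\le2^{4q}$ parts. Within each part

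$$H_S^2\le2\kappa\sum_{1\le i\le k-2}4^i\le d^2 .\qquad∎$$

To treat randomized estimates, add a uniformly distributed observation at time zero. Every estimate then becomes a Borel function $\hat\theta$ of the sample point. Let $\mathcal Z$ be a countable algebra which generates the Borel field of $\mathcal X$ and consists of sets depending on finitely many observations. For $A\subset\Theta\times\mathcal X$, let $A_\theta$ be the section at $\theta$.

**Lemma 3.** *Let $A\subset\Theta\times\mathcal X$ be Borel and let $\varepsilon>0$. There is a set $O=\bigcup_{j\ge1}\Lambda_j\times Z_j$, with $\Lambda_j$ Borel and $Z_j\in\mathcal Z$, such that $A\subset O$ and $P_\theta(O_\theta\setminus A_\theta)\le\varepsilon$ for all $\theta$.*

**Proof.** The sets $A$ for which this holds for every $\varepsilon$ include the algebra generated by the rectangles $\Lambda\times Z$. They are stable under countable unions, as one sees by using $\varepsilon2^{-n}$ for the $n$-th set.

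Let $A^n$ be such sets, decreasing to $A$. The first $n$ for which $P_\theta(A^n_\theta\setminus A_\theta)\le\varepsilon/2$ is a Borel function of $\theta$. On the set where it takes the value $n$, use a cover of $A^n$ with error $\varepsilon/2$. The monotone class theorem completes the proof. ∎

A *block* on $[a,b]$ is an element of $\Theta$ which contains the arc $(a,b)$ and has no end outside $[a,b]$. For $e=1,2$, a *word* of type $e$ is a finite sequence of blocks on consecutive intervals of integers, the first starting at $e$. The word *ends* at the right end of its last block. The empty word ends at $e-1$.

The infinite sequences of the two types form a Polish space $\Omega$. Its basic open sets are the sets $[u]$ of extensions of a word $u$. Taking the union of the blocks maps $\Omega$ continuously into $\Theta$, and we use the same letter for a sequence and for its image.

The essential property is this. If blocks on consecutive intervals fill $[a+1,b-1]$, then adding the single arc $(a,b)$ turns them into one block. The number of observations affected is $4^a$, whatever $b$ and the blocks may be.

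**Proposition 3.** *Let $A\subset\Theta\times\mathcal X$ be Borel, with $P_\theta(A_\theta)\le\alpha$ for all $\theta$, and let $\varepsilon>0$. There are $s,t\in\Theta$ with $H(s,t)=\infty$, and a probability measure $Q$, such that*

$$Q(A_s\cup A_t)\le2\alpha+3\varepsilon .$$

**Proof.** Take $O$ as in Lemma 3 and put $O_j(\theta)=\bigcup\{Z_i;\ i\le j,\ \theta\in\Lambda_i\}$. Let $F_m(\theta)$ be the set $O_j(\theta)$ for the least $j\ge m$ such that $P_\theta(O_\theta\setminus O_j(\theta))\le2^{-m}$. The sets $F_m(\theta)$ increase to $O_\theta$.

Each $F_m$ is a Borel map into the countable discrete set $\mathcal Z$. Hence there are decreasing dense open sets $G_k\subset\Omega$ such that all the $F_m$ are continuous on $G=\bigcap_k G_k$; see [7, 8.38].

We construct integers $n_k$, words $u_k$ ending at $n_k$, and words $w_k$ ending at $n_k-1$. Start with $n_1=1$, with $u_1$ the empty word of type 2 and $w_1$ the empty word of type 1.

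At step $k$ put $r_k=\sum_{j\le k}4^{n_j}$. Choose $m_k$, larger than its predecessors, so that

$$\chi^{r_k}2^{-m_k}\le\varepsilon^24^{-k}. \tag{5}$$

Take a point of $[u_k]\cap G$. A sufficiently long initial word $u_k'$ of this point extends $u_k$ properly and has the following properties, where $n_{k+1}-1$ denotes its end:

* $[u_k']\subset G_k$;
* $F_{m_k}$ has a constant value $W_k$ on $[u_k']\cap G$;
* $W_k$ depends only on observations of time less than $n_{k+1}$.

The blocks added to $u_k$ fill $[n_k+1,n_{k+1}-1]$. With the arc $(n_k,n_{k+1})$ they make one block. Append that block to $w_k$ to obtain $u_{k+1}$, and put $w_{k+1}=u_k'$.

Since $u_{k+2}$ extends $u_k'$, the words $u_k$ with $k$ odd define a point $s\in G$, and those with $k$ even define a point $t\in G$. As sets of arcs, $s$ and $t$ differ exactly in the arcs $(n_k,n_{k+1})$. These belong to $t$ for odd $k$ and to $s$ for even $k$. In particular $H(s,t)=\infty$.

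Write $\theta_k=s$ for odd $k$ and $\theta_k=t$ for even $k$, so that $W_k=F_{m_k}(\theta_k)$. Then

$$A_s\cup A_t\subset W_1\cup W_2\cup\bigcup_{k\ge1}(W_{k+2}\setminus W_k).$$

Let $Q$ be the product measure which uses $\lambda_1$ on the arcs of $s\cup t$ and $\lambda_0$ on the others, the observation at time zero remaining uniform. It differs from $P_{\theta_k}$ only on the arcs $(n_j,n_{j+1})$ with $j\equiv k \pmod 2$.

For $k=1,2$, the measures $Q$ and $P_{\theta_k}$ agree before time $n_{k+1}$. Hence $Q(W_k)\le\alpha+\varepsilon$ for these two values.

For every $k$, the set $W_{k+2}\setminus W_k$ has $P_{\theta_k}$-probability at most $2^{-m_k}$ and depends on times less than $n_{k+3}$. Among these times $Q$ and $P_{\theta_k}$ differ only on arcs with $j\le k$, hence on at most $r_k$ observations. Schwarz's inequality and (5) give

$$Q(W_{k+2}\setminus W_k)\le(\chi^{r_k}2^{-m_k})^{1/2}\le\varepsilon2^{-k}.$$

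Summing these bounds proves the Proposition. ∎

**Theorem 2.** *In the family just described, every union of at most $q$ intervals has dimension at most $4q$. The Bayes risk of every prior measure is at most $B(4)$. Nevertheless every estimate, randomized or not, satisfies*

$$\sup_\theta P_\theta\{H(\hat\theta,\theta)=\infty\}\ge\tfrac12 ,$$

*and so has infinite maximum risk.*

**Proof.** The first two statements follow from Lemma 2 and the Corollary of Section 2.

For the third, apply Proposition 3 to the Borel set $A=\{(\theta,x);\ H(\hat\theta(x),\theta)=\infty\}$, with $\alpha$ equal to the supremum. When $H(s,t)=\infty$, no point is at finite distance from both $s$ and $t$. Thus $A_s\cup A_t=\mathcal X$ and $1\le2\alpha+3\varepsilon$. Since $\varepsilon$ is arbitrary, the result follows. ∎

By Lemma 2 the set of all indices has dimension at most 4. Theorem 1 of [1] therefore provides a transition with bounded risk for this family. No such transition is given by a Borel kernel.

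## 6. Supplementary remarks.

**Note 1.** Compactness of $\Theta$ is a mild requirement. Suppose that $\Theta$ is arbitrary and that every finite $S$ satisfies the covering condition for all $d>0$. Identify $\theta$ with the sequence $\{p_{\theta,\ell}\}$. Each coordinate ranges over a totally bounded set, so the closure of $\Theta$ for coordinatewise Hellinger convergence is compact and metrizable. Using two halvings instead of one shows that its dimensions on finite sets are at most $2D$. Theorem 1 then applies, the estimate taking its values in the closure.

**Note 2.** Theorem 2 is a statement about Borel estimates. Under the continuum hypothesis Mokobodzki constructed a medial limit [8]. This is a positive linear functional $\operatorname{med}$ on bounded sequences which extends the limit and has the following property. For uniformly bounded Borel functions $f_n$, the function $\operatorname{med}f_n$ is universally measurable and $\int\operatorname{med}f_n\,d\mu=\operatorname{med}\int f_n\,d\mu$ for every probability measure $\mu$.

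Suppose that the sets $\{1,\dots,n\}$ have dimension at most $D$, and let $\hat\theta_n$ be the corresponding estimates (1). Define $T$ by

$$\int f(t)\,T(x,dt)=\operatorname{med}f(\hat\theta_n(x)),\qquad f\in C(\Theta).$$

Then $R_m(T,\theta)=\operatorname{med}R_m(\hat\theta_n,\theta)\le B(D)$ for every $m$. Under that hypothesis, therefore, even the family of Section 5 admits a universally measurable kernel with bounded risk.

**Note 3.** Let $q(D)$ be the least $q\ge1$ such that dimension at most $D$ on all unions of at most $q$ finite intervals guarantees an estimate with bounded risk. Theorems 1 and 2 show that

$$D/4<q(D)\le\lfloor8^D\rfloor+1 .$$

We have not determined the order of growth of $q(D)$ between these bounds.
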